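# A short proof of the worst-case bound for PCA-based approximation in combinatorial optimization with correlated data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rostami, Desaulniers, Errico, and Lodi approximate mean-variance and mean-standard-deviation binary programs by keeping the leading principal components of the covariance matrix. They bound the relative loss in terms of the largest discarded eigenvalue. We give a short, self-contained proof of their theorem, with the same constant and for both objectives at once, from one entrywise comparison of diagonal matrices. The proof requires only that the approximation factor be defined and nonnegative. This holds whenever the approximate model has a positive optimal value, as the original proof implicitly assumes. For positive optimal values, their refined mean-variance bound for vehicle routing follows as a special case.

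**Keywords:** Correlated costs, binary optimization, principal component analysis, worst-case analysis, vehicle routing

## 1 Introduction

When the costs of a planning problem are random and correlated, a risk-averse decision maker must weigh the expected cost of a solution against its dispersion. The dispersion depends on a covariance matrix that is often dense and of full rank, which makes the resulting models hard to solve. Principal component analysis (PCA) replaces this matrix by one of low rank. One then needs to know how much the replacement can cost.

Let $\mu\in\mathbb R^m$ be the mean of the cost vector and $\mathcal C\in\mathbb R^{m\times m}$ its covariance matrix, which is symmetric and positive semidefinite. Given a nonempty set $X\subseteq\{0,1\}^m$, a weight $0\le\alpha<1$, and $q\in\{1,2\}$, consider the problem

$$
\mathrm P:\qquad \min_{x\in X}\; f(x)=(1-\alpha)\,\mu^Tx+\alpha\,(x^T\mathcal Cx)^{1/q}. \tag{1}
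$$

Risk is measured by the variance if $q=1$ and by the standard deviation if $q=2$. Rostami et al. (2018, Theorem 1) show that an optimal solution of the low-rank model is within an explicit factor $1+\varepsilon$ of optimal for P. This note gives a simpler proof of that theorem.

### 1.1 Relationship to other results

The only earlier proof of the theorem that we know is the original one. It first shows, in a separate proposition, that the low-rank model gives a lower bound, by transferring solutions between two extended formulations. It then splits $\mathcal C$ into a retained and a residual matrix, bounds the latter through the Rayleigh quotient, and compares two ratios of objective values. The cases $q=1$ and $q=2$ are treated in turn, the second by subadditivity of the square root. We borrow this use of subadditivity, as well as the use of the low-rank optimum as an intermediate value.

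Related guarantees are known for other problems. Papailiopoulos et al. (2013) bound the loss in sparse PCA by the largest discarded eigenvalue. Soltanalian and Mousavi (2026, Theorem 7.1 and Corollary 7.2) give a short proof of an additive bound for maximizing a quadratic form over a compact set. Both arguments rest on the extreme eigenvalues of a residual matrix, and neither treats the mean-standard-deviation objective. PCA-based relaxations are also studied by Cheng et al. (2018) for distributionally robust optimization and by Vreugdenhil et al. (2021) for sparse quadratic programs.

Our starting point, inequality (4) below, is standard linear algebra. Two-sided estimates of this kind appear, for instance, in the analysis of matrix sketching by Liberty (2013). We claim no new inequality. The original proof is already short, and the gain here lies in the steps that are removed from it.

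### 1.2 Contributions

- We prove the bound of Rostami et al. (2018) whenever $1+\varepsilon$ is defined and nonnegative, which includes their setting. The proof has two displayed lines and needs no preliminary proposition, residual matrix, Rayleigh quotient, case distinction, or comparison of ratios.
- We show by examples that the sign condition cannot be omitted and that the constant $m$ in their bound cannot in general be lowered below $m-1$.
- We obtain their vehicle routing bound, for $q=1$ and a positive approximate optimum, as an instance of the same theorem.

### 1.3 Organization of the paper

Section 2 contains the approximate model, the proof, and the examples. Section 3 treats vehicle routing, and Section 4 concludes.

## 2 PCA-based approximation

We first recall the approximate model and then analyze its optimal solutions.

### 2.1 The approximate model

The model is defined from a spectral decomposition $\mathcal C=V\Lambda V^T$, where $VV^T=I$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with $\lambda_1\ge\dots\ge\lambda_m\ge0$. We set $\lambda_{m+1}=0$. For $1\le\ell\le m$, let

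$$
\Lambda^\ell=\operatorname{diag}(\lambda_1,\dots,\lambda_\ell,0,\dots,0),\qquad \mathcal C^\ell=V\Lambda^\ell V^T.
$$

The model with $\ell$ components is

$$
\mathrm P^\ell:\qquad w^\ell=\min_{x\in X} f^\ell(x),\qquad f^\ell(x)=(1-\alpha)\,\mu^Tx+\alpha\,(x^T\mathcal C^\ell x)^{1/q}. \tag{2}
$$

### 2.2 Worst-case bound analysis

The following theorem is that of Rostami et al. (2018) when $\kappa=m$, a choice that is always admissible because solutions are binary.

**Theorem 1** *Let $\hat x$ and $\bar x$ be optimal for $\mathrm P^\ell$ and $\mathrm P$, respectively, and let $\kappa\ge\hat x^T\hat x$. Suppose that $w^\ell>0$ or, more generally, that $w^\ell\neq0$ and the number $1+\varepsilon$ below is nonnegative. Then*

$$
f(\hat x)\le(1+\varepsilon)\,f(\bar x),\qquad\text{where}\quad \varepsilon=\alpha\,\frac{(\kappa\,\lambda_{\ell+1})^{1/q}}{w^\ell}. \tag{3}
$$

**Proof.** Entry by entry, $\Lambda^\ell\le\Lambda\le\Lambda^\ell+\lambda_{\ell+1}I$. Evaluating the quadratic forms of these diagonal matrices at $V^Tx$ gives, for every $x$,

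$$
x^T\mathcal C^\ell x\;\le\;x^T\mathcal Cx\;\le\;x^T\mathcal C^\ell x+\lambda_{\ell+1}\,x^Tx. \tag{4}
$$

By the left inequality, $w^\ell\le f^\ell(\bar x)\le f(\bar x)$. Now apply the right inequality at $\hat x$, together with $(s+t)^{1/q}\le s^{1/q}+t^{1/q}$ for $s,t\ge0$, which is checked by taking $q$th powers. Since $f^\ell(\hat x)=w^\ell$, we obtain

$$
f(\hat x)\;\le\;w^\ell+\alpha\,(\kappa\,\lambda_{\ell+1})^{1/q}\;=\;(1+\varepsilon)\,w^\ell\;\le\;(1+\varepsilon)\,f(\bar x).\qquad\square
$$

To match the notation of Rostami et al. (2018), take $X=\{x\in\{0,1\}^m\mid Ax=b\}$. Their models RPNLCOP and RPNLCOP$^\ell$ carry auxiliary variables $y_i=\sqrt{\lambda_i}\,(V^Tx)_i$ for $i\le\operatorname{rank}\mathcal C$, except that $y_i=0$ for $i>\ell$ in the second model. Thus $x$ determines $y$, and $y^Ty$ equals $x^T\mathcal Cx$ or $x^T\mathcal C^\ell x$, respectively. Their models are therefore P and $\mathrm P^\ell$.

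Their quantities $val(\bar x,\bar y)$ and $val(\hat x,\hat y)$, as computed in their proof, are $f(\bar x)$ and $f(\hat x)$. If $val(\hat x,\hat y)$ is instead read with the truncated vector $\hat y$, it equals $f^\ell(\hat x)\le f(\hat x)$, so (3) covers that reading too.

### 2.3 Limits of the bound

The two examples below play no part in the proof. The first shows that the theorem is false without a sign condition.

**Example 1** Let $m=\kappa=2$, $\ell=1$, $\alpha=1/2$, $\mathcal C=\operatorname{diag}(2,1)$, $\mu=(0,-1/2)^T$, and $X=\{(0,1)^T\}$. For either value of $q$, we have $w^1=-1/4$ and $f(\hat x)=f(\bar x)=1/4$. Since $1+\varepsilon=1-2^{1+1/q}<0$, inequality (3) fails.

The second shows that (3) can hold with equality.

**Example 2** Let $m\ge2$, $0<\alpha<1$, and $\ell=1$. The constraints $x_1+x_j=1$, $j=2,\dots,m$, have exactly two binary solutions, $\bar x=(1,0,\dots,0)^T$ and $\hat x=(0,1,\dots,1)^T$. Set

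$$
\mathcal C=2\,\bar x\bar x^T+\frac{\hat x\hat x^T}{m-1},\qquad \mu=\frac{\alpha\,2^{1/q}}{(1-\alpha)(m-1)}\,\hat x.
$$

The two solutions are orthogonal, so $\lambda_1=2$, $\lambda_2=1$, and $\mathcal C^1=2\,\bar x\bar x^T$. Substitution gives

$$
f^1(\hat x)=f^1(\bar x)=f(\bar x)=\alpha\,2^{1/q},\qquad f(\hat x)=\alpha\,2^{1/q}+\alpha\,(m-1)^{1/q}.
$$

Hence $\hat x$ is optimal for $\mathrm P^1$, $\bar x$ is optimal for P, and (3) is an equality with $\kappa=\hat x^T\hat x=m-1$. In particular, no number smaller than $m-1$ can replace $m$ in the original bound for all instances.

## 3 Application to vehicle routing

In the capacitated vehicle routing problem with stochastic and correlated travel times (Rostami et al. 2021), each vehicle of a fleet $K$ is assigned one capacity-feasible route from the depot and back. Together, the routes visit each of $n$ customers exactly once. Let $x^k\in\{0,1\}^m$ be the arc incidence vector of the route of vehicle $k$, and let $\mu$ and $\mathcal C$ describe the arc travel times. The objective is to minimize

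$$
(1-\alpha)\sum_{k\in K}\mu^Tx^k+\alpha\sum_{k\in K}(x^k)^T\mathcal Cx^k. \tag{5}
$$

The approximate model uses $\mathcal C^\ell$ in place of $\mathcal C$. The next result is Proposition 3 of Rostami et al. (2018).

**Corollary 1** *Suppose that the approximate routing model is feasible and has optimal value $w^\ell>0$. Then each of its optimal solutions is within a factor $1+\alpha\,\lambda_{\ell+1}(n+|K|)/w^\ell$ of optimal for (5).*

**Proof.** Stack the vectors $x^k$ into one binary vector $x$. Then (5) has the form (1), with $q=1$ and a block-diagonal covariance matrix made of $|K|$ copies of $\mathcal C$. Diagonalize each block by $V$. Replacing every block by $\mathcal C^\ell$ keeps the $\ell|K|$ largest eigenvalues, and the next one is $\lambda_{\ell+1}$. Every solution leaves each customer once and the depot at most $|K|$ times, so $x^Tx\le n+|K|$. Theorem 1 applies with $\kappa=n+|K|$. $\square$

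## 4 Conclusions

As a quadratic form, the covariance matrix lies between its truncation and the same truncation shifted by $\lambda_{\ell+1}I$. The lower estimate, applied to a true optimum, and the upper estimate, applied to an approximate one, yield the bound of Rostami et al. (2018) whenever the factor $1+\varepsilon$ is defined and nonnegative. The argument treats variance and standard deviation together, and the feasible set enters the factor only through $w^\ell$ and the number of ones in the computed solution.

## References

Cheng, J., Chen, R. L.-Y., Najm, H. N., Pinar, A., Safta, C., and Watson, J.-P. (2018). Distributionally robust optimization with principal component analysis. SIAM Journal on Optimization, 28(2):1817–1841.

Liberty, E. (2013). Simple and deterministic matrix sketching. In Proceedings of the 19th ACM SIGKDD International Conference on Knowledge Discovery and Data Mining. arXiv:1206.0594.

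Papailiopoulos, D. S., Dimakis, A. G., and Korokythakis, S. (2013). Sparse PCA through low-rank approximations. In Proceedings of the 30th International Conference on Machine Learning. arXiv:1303.0551.

Rostami, B., Desaulniers, G., Errico, F., and Lodi, A. (2018). A PCA-based approximation scheme for combinatorial optimization with uncertain and correlated data. Les Cahiers du GERAD G–2018–61, Montréal.

Rostami, B., Desaulniers, G., Errico, F., and Lodi, A. (2021). Branch-price-and-cut algorithms for the vehicle routing problem with stochastic and correlated travel times. Operations Research, 69(2):436–455.

Soltanalian, M. and Mousavi, A. (2026). The rank-collapse principle for quadratic optimization. arXiv preprint arXiv:2608.07828.

Vreugdenhil, R., Nguyen, V. A., Eftekhari, A., and Mohajerin Esfahani, P. (2021). Principal component hierarchy for sparse quadratic programs. In Proceedings of the 38th International Conference on Machine Learning, PMLR 139. arXiv:2105.12022.
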